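\documentclass{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{times}

\def\X{\mathcal{X}}
\def\H{\mathcal{H}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\tr{\operatorname{tr}}
\def\HS{\mathrm{HS}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}

\begin{document}

\title{Necessary and Sufficient Conditions for the Stability of
Regularized Least Squares Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Rudin showed that regularized least squares regression on $N$ points
converges in RKHS norm to the regression function if
$\lambda_N\to0$ and $N\lambda_N^3\to\infty$. Later work weakened this
sufficient condition. We find the exact condition, for every bounded
kernel, every input distribution and every sequence $\lambda_N$, when
the noise level is bounded above and below. It involves a
\emph{trimmed variance}, in which rarely sampled inputs may be
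discarded at a price. The condition follows from matching upper and
lower bounds on the error, valid for all $N$ and all $\lambda>0$. For
noise of constant variance we also determine the mean squared error up
to a factor $1+O((N\lambda)^{-1/2})$, with no assumption on eigenvalues
or eigenfunctions. For bounded labels we give a criterion for almost
sure convergence, which is exact when consecutive eigenvalues have
bounded ratios. In particular, the sequences that work for all kernels
and all distributions with bounded labels are those with
$\lambda_N\to0$ and $\liminf N\lambda_N^2>0$, and they all give almost
sure convergence.
\end{abstract}

{\small\noindent\textbf{keywords} statistical learning theory,
consistency, regularized least squares regression, RKHS, lower bounds}

\section{Introduction}

Let $(x_1,y_1),(x_2,y_2),\dots$ be drawn independently from a
distribution $\mu$ on $\X\times\R$, where $\X$ is a measurable space.
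We call $x_i$ a position and $y_i$ a label, and write $\rho$ for the
law of the positions. The learner fits the labels with a function from
a separable Reproducing Kernel Hilbert Space (RKHS) $\H$, with norm
$\|\cdot\|$. The kernel $K$ is measurable and bounded, and we scale it
so that $K(x,x)\le1$.

Throughout, we assume that the regression function $\E(y|x)$ agrees
$\rho$-almost everywhere with an element of $\H$. We denote by $f_\E$
the element of least norm with this property. Following Rudin
\cite{Rudin}, we ask whether the algorithm is stable: does its output
converge to $f_\E$ in the norm of $\H$, as the sample grows and the
regularization parameter $\lambda_N$ vanishes?

The main theorem of \cite{Rudin} gives convergence in probability, for
bounded labels, if $\lambda_N\to0$ and $N\lambda_N^3\to\infty$. The
estimates of Smale and Zhou \cite{SZ} reduce the second condition to
$N\lambda_N^2\to\infty$. Finer bounds use the effective dimension
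$\mathcal N(\lambda)=\tr T(T+\lambda)^{-1}$ of the covariance operator
$T$ \cite{CDV}. They give a variance of order at most
$\mathcal N(\lambda)/(N\lambda)$ in the norm of $\H$, and rates that are
minimax optimal over smoothness classes \cite{BM,FS}. Singh and
Vijaykumar \cite{SV} linearize the error in $\H$ to build confidence
sets. The second moment of their leading noise term is comparable to the
quantity $v_N$ below, so we do not regard upper bounds in terms of $v_N$
as new.

Matching upper and lower bounds for an individual distribution are known
under further hypotheses. For the $L^2$ error, Li et al.\
\cite{LZL,LGSL} assume power-law eigenvalues and regular eigenfunctions.
The deterministic equivalents of \cite{CM,MS,WCRL} assume concentration
properties of the features. Assuming only bounded features, Mourtada and
Rosasco \cite{MR} bound the prediction error from above, with factors
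$1+1/(N\lambda)$ and no logarithms.

We prove matching bounds, and hence a necessary and sufficient
condition, with no hypothesis on the bounded kernel $K$, on $\rho$, or
on $\lambda$. To our knowledge no such result was known. The noise
$\eps=y-f_\E(x)$ will be subject to two conditions, each for
$\rho$-almost every $x$:
\[
\textbf{(N1)}\quad \E(\eps^2\mid x)\le\sigma^2,\qquad\qquad
\textbf{(N2)}\quad \E(|\eps|\mid x)\ge s>0 .
\]
Both hold if $\eps$ is independent of $x$ and has finite, nonzero
variance. For bounded labels, (N1) is automatic and (N2) says that the
conditional variance is bounded below. We use (N2) only for lower
bounds.

\medskip\noindent\underline{def}\quad
Let $K_x=K(x,\cdot)$. For measurable $A\subseteq\X$, let
$T_Af=\int_A f(x)K_x\,d\rho(x)$. Let $T=T_\X$, with eigenvalues
$\tau_1\ge\tau_2\ge\dots\ge0$. The \emph{bias}, the \emph{variance} and
the \emph{trimmed variance} are
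\begin{gather*}
b(\lambda)=\|\lambda(T+\lambda)^{-1}f_\E\|,\qquad
v_N(\lambda)=\frac1N\sum_j\frac{\tau_j}{(\tau_j+\lambda)^2},\\
\Psi_N(\lambda)=\inf_{A}\Big\{N\rho(A^c)
+\frac1N\tr T_A(T_A+\lambda)^{-2}\Big\}.
\end{gather*}

A set of mass much smaller than $1/N$ is unlikely to be sampled, and
$\Psi_N$ allows us to discard it cheaply. We will see that
$\Psi_N(\lambda)=v_N(\lambda)$ whenever $N\lambda\ge1$. For smaller
$\lambda$ the trimming matters: Section~6 has a convergent example in
which $v_N(\lambda_N)$ is unbounded.

\noindent\hrulefill\\
\noindent\textbf{Main Algorithm} (Regularized Least Squares Regression):
for $\lambda>0$,
\[
f_{N,\lambda}:=\mathop{\mathrm{argmin}}_{f\in\H}\
\frac1N\sum_{i=1}^N(f(x_i)-y_i)^2+\lambda\|f\|^2 .
\]
\noindent\hrulefill

\begin{theorem}
Assume (N1), (N2) and $\|f_\E\|\le R$. Put
\[
\mathcal E_N(\lambda)=\min\big\{1,\
b(\max\{\lambda,1/N\})^2+\Psi_N(\lambda)\big\}.
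\]
There is a constant $C$, depending only on $\sigma,s,R$, such that for
all $N\ge1$ and $\lambda>0$,
\begin{equation}\label{main}
C^{-1}\mathcal E_N(\lambda)\ \le\
\E\min\{1,\|f_{N,\lambda}-f_\E\|^2\}\ \le\ C\,\mathcal E_N(\lambda).
\end{equation}
The upper bound does not require (N2). If $f_\E\neq0$, then for every
sequence $\lambda_N>0$,
\[
\|f_{N,\lambda_N}-f_\E\|\to0\text{ in probability}
\quad\Longleftrightarrow\quad
\lambda_N\to0\ \text{ and }\ \Psi_N(\lambda_N)\to0 .
\]
If $f_\E=0$, the same holds without the condition $\lambda_N\to0$. If
$\inf_N N\lambda_N>0$, then $\Psi_N$ may be replaced by $v_N$ in this
criterion.
\end{theorem}
\noindent\hrulefill

\begin{theorem}
Assume $\E(\eps^2\mid x)=\sigma^2>0$ and $\|f_\E\|\le R$. Whenever
$N\lambda\ge1$,
\[
\E\|f_{N,\lambda}-f_\E\|^2
=(1+\zeta)\big(b(\lambda)^2+\sigma^2v_N(\lambda)\big),
\qquad
|\zeta|\le\frac{2R}{\sigma\sqrt{N\lambda}}
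+\frac{2+4R^2/\sigma^2}{N\lambda}.
\]
\end{theorem}
\noindent\hrulefill

\begin{theorem}
Assume that the labels are bounded. Given $\lambda_N>0$, let
$a_k=\min\{N\lambda_N:2^{k-1}<N\le2^k\}$. Then
$\|f_{N,\lambda_N}-f_\E\|\to0$ almost surely if
\begin{equation}\label{as}
\lambda_N\to0,\qquad v_N(\lambda_N)\to0,\qquad
\sum_k e^{-\eta a_k}<\infty\ \text{ for every }\eta>0 .
\end{equation}
These conditions are also necessary, provided that (N2) holds,
$f_\E\ne0$, and
\begin{equation}\label{gap}
\text{for some }q>0,\qquad \tau_{j+1}\ge q\tau_j>0\ \text{ for all }j .
\end{equation}
\end{theorem}
\noindent\hrulefill

\medskip\noindent\textbf{Corollary.} \textit{A sequence $\lambda_N>0$
gives $\|f_{N,\lambda_N}-f_\E\|\to0$ in probability for every bounded
kernel, and every distribution with bounded labels and regression
function in $\H$, if and only if
\[
\lambda_N\to0\quad\text{and}\quad\liminf_{N\to\infty}N\lambda_N^2>0 .
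\]
For such a sequence the convergence is always almost sure.}

\noindent\hrulefill\\

Section~2 collects facts about operators on an RKHS. Sections~3, 4 and~5
prove the three theorems. The central step is the lower bound in
Lemma~1.2. Section~6 proves the Corollary and gives examples.

\section{Reproducing Kernel Hilbert Space (RKHS)}

The inner product of $\H$ satisfies $(f,K_x)=f(x)$, and $\|K_x\|\le1$.
We write $g\otimes h$ for the operator $f\mapsto(h,f)g$. For operators,
$\|\cdot\|$ is the operator norm, which is at most the Hilbert--Schmidt
norm $\|\cdot\|_\HS$.

The operator $T_A=\int_AK_x\otimes K_x\,d\rho$ is positive, with trace
at most $\rho(A)$. The null space of $T$ consists of the functions that
vanish $\rho$-almost everywhere, so $f_\E$ is orthogonal to it. As in
\cite{Rudin}, the spectral theorem and dominated convergence give
$b(\lambda)\to0$ as $\lambda\to0$. The function $b$ is nondecreasing,
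and it is strictly positive if $f_\E\ne0$.

\medskip\noindent\underline{def}\quad
For given $N$ and $\lambda$, let $K_i=K_{x_i}$,
$\eps_i=y_i-f_\E(x_i)$, and
\[
a=N\lambda,\quad S=\sum_{i=1}^NK_i\otimes K_i,\quad B=S+a,\quad
M=NT+a,\quad g_a(t)=\frac t{(t+a)^2}.
\]
Note that $g_a\le1/(4a)$ on $[0,\infty)$. Put
\[
V=\tr g_a(S)=\sum_{i=1}^N\|B^{-1}K_i\|^2,\qquad
v^A=\tr g_a(NT_A)=N\!\int_A\|(NT_A+a)^{-1}K_x\|^2d\rho .
\]
Thus $v:=v_N(\lambda)=v^\X$ and
$\Psi:=\Psi_N(\lambda)=\inf_A\{N\rho(A^c)+v^A\}$.

\medskip
The normal equation of the Main Algorithm is
$Bf_{N,\lambda}=\sum_iy_iK_i$. Hence
\begin{equation}\label{dec}
f_{N,\lambda}-f_\E=\sum_{i=1}^N\eps_iB^{-1}K_i-\beta,
\qquad\text{where }\beta=aB^{-1}f_\E .
\end{equation}

We will use the following elementary facts.
\begin{itemize}
\item \textit{Perturbation.} If $G$ and $G'$ are invertible, then
$G'^{-1}=(G^{-1}G')^{-1}G^{-1}$, so
\begin{equation}\label{pert}
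\|G^{-1}G'-I\|\le\tfrac12\ \Longrightarrow\
\|G'^{-1}h\|\le2\|G^{-1}h\|\ \text{ for all }h\in\H .
\end{equation}
\item \textit{Second moments.} Variances of independent vectors in a
Hilbert space add. So, for a fixed invertible $G$,
\begin{equation}\label{second}
\E\Big\|G^{-1}\sum_{i=1}^n\big(\one_A(x_i)K_i\otimes K_i-T_A\big)
\Big\|_\HS^2\le n\int_A\|G^{-1}K_x\|^2d\rho .
\end{equation}
\item \textit{Random signs.} For independent uniform signs $r_i$ and
fixed vectors $h_i$,
\begin{equation}\label{fourth}
\E\Big\|\sum_ir_ih_i\Big\|^4
=\Big(\sum_i\|h_i\|^2\Big)^2+2\sum_{i\ne j}(h_i,h_j)^2
\le3\Big(\sum_i\|h_i\|^2\Big)^2 .
\end{equation}
By H\"older's inequality,
$\E\|\sum_ir_ih_i\|\ge(\frac13\sum_i\|h_i\|^2)^{1/2}$.
\item \textit{Paley--Zygmund inequality.} If $X\ge0$,
$0<\E X^2<\infty$ and $0<t<1$, then
$\Prob\{X\ge t\,\E X\}\ge(1-t)^2(\E X)^2/\E X^2$.
\end{itemize}

\section{Proof of Theorem 1}

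Write $\chi(t)=\min\{1,t\}$ for $t\ge0$. This function is nondecreasing,
concave and subadditive, and $\chi(ct)\le c\chi(t)$ for $c\ge1$. We
first compare $\Psi$ with $v$, and then treat the two terms of
(\ref{dec}).

\medskip\noindent\textbf{Lemma 1.1.} \textit{The function $\Psi_N$ is
nonincreasing, and $\min\{1,a^2\}\,v\le\Psi\le v$. In particular,
$\Psi=v$ if $a\ge1$.}

\begin{proof}
Each $v^A$ is nonincreasing in $\lambda$, and $A=\X$ gives $\Psi\le v$.
Since $T_A\le T$, the ordered eigenvalues $\tau_j^A$ of $T_A$ satisfy
$\tau_j^A\le\tau_j$. Moreover,
$\sum_j(\tau_j-\tau_j^A)=\tr T_{A^c}\le\rho(A^c)$. As
$g_a'(t)=(a-t)/(t+a)^3\le a^{-2}$, we obtain
$v\le v^A+a^{-2}N\rho(A^c)$ for every $A$. \qed
\end{proof}

\noindent\textbf{Variance Term.} The next lemma shows that $\Psi$
measures the size of the random quantity $V$. For the lower bound we
must produce a set $A$, knowing only that $V$ tends to be small. We
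split the sample at random, use one part to define $A$, and use the
other to test it. This adapts two classical devices: symmetrization by
a second sample, and truncation as in the weak law of large numbers
(see \cite{LT}).

\medskip\noindent\textbf{Lemma 1.2.} \textit{For all $N\ge1$ and
$\lambda>0$,}
\[
\frac{\chi(\Psi)}{12000}\le\E\chi(V)\le8\chi(\Psi).
\]

\begin{proof}
\textit{Upper bound.} Fix $A$, and let $G=NT_A+a$ and
\[
D_A=G^{-1}\sum_{i=1}^N\big(\one_A(x_i)K_i\otimes K_i-T_A\big).
\]
By (\ref{second}), $\Prob\{\|D_A\|>1/2\}\le4v^A$. If all $x_i$ lie in
$A$ and $\|D_A\|\le1/2$, then (\ref{pert}) gives
$V\le4\sum_i\one_A(x_i)\|G^{-1}K_i\|^2$. The right side has mean
$4v^A$. Hence $\E\chi(V)\le N\rho(A^c)+8v^A$. Take the infimum over $A$,
and recall that $\chi\le1$.

\smallskip\noindent\textit{Lower bound.} Let $\delta=\E\chi(V)$. We may
assume that $\delta<1/12000$.

\smallskip\noindent\textit{Step 1: splitting the sample.} Take
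independent uniform signs $r_i$, independent of the data, and set
\[
D=B^{-1}\sum_ir_iK_i\otimes K_i,\qquad
B_\pm=a+2\sum_{i:\,r_i=\pm1}K_i\otimes K_i=B(I\pm D).
\]
Averaging over the signs alone gives $\E_r\|D\|_\HS^2\le V$. Define
\[
U=\chi\Big(\|B_+^{-1}B_--I\|^2+\sum_{i:\,r_i=-1}\|B_+^{-1}K_i\|^2\Big).
\]
If $\|D\|\le1/2$, then $B_+^{-1}B_--I=-2(I+D)^{-1}D$ has norm at most
$4\|D\|$, and the sum in $U$ is at most $4V$ by (\ref{pert}). In that
case $U\le\chi(16\|D\|^2+4V)$. This inequality also holds if
$\|D\|>1/2$, since its right side is then~1. By concavity,
$\E U\le\E\chi(20V)\le20\delta$.

Let $m$ be the number of negative signs. Then $m\ge N/2$ with
probability at least $1/2$. By Fubini's theorem, we can fix the signs
and the positions with $r_i=1$ in such a way that $m\ge N/2$ and the
mean of $U$ over the remaining positions is at most $40\delta$. Now
$G:=B_+$ is a fixed operator. Renumber the remaining positions as
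$x_1,\dots,x_m$; they are independent with law $\rho$. With
$u(x)=\|G^{-1}K_x\|^2$, we have
\begin{equation}\label{frozen}
\E\,\chi\Big(\|G^{-1}B_--I\|^2+\sum_{i=1}^mu(x_i)\Big)\le40\delta,
\qquad B_-=a+2\sum_{i=1}^mK_i\otimes K_i .
\end{equation}

\noindent\textit{Step 2: choosing $A$.} Since
$\chi(t)/2\le1-e^{-t}\le\chi(t)$, independence and (\ref{frozen}) give
\[
40\delta\ge1-\Big(\int e^{-u}d\rho\Big)^m
\ge1-\exp\Big(-\frac m2\int\chi(u)\,d\rho\Big).
\]
Let $A=\{u\le1\}$. Using $-\log(1-t)\le2t$ for $0\le t\le1/2$, we get
\begin{equation}\label{setA}
m\rho(A^c)+m\int_Au\,d\rho=m\int\chi(u)\,d\rho\le160\delta .
\end{equation}

\noindent\textit{Step 3: comparing $G$ with $T_A$.} Consider the
following three events:
\begin{description}
\item[(i)] $x_i\notin A$ for some $i\le m$;
\item[(ii)] $\|G^{-1}B_--I\|>1/4$;
\item[(iii)]
$\|2G^{-1}\sum_{i\le m}(\one_A(x_i)K_i\otimes K_i-T_A)\|>1/4$.
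\end{description}
Event (i) has probability at most $160\delta$, by (\ref{setA}). Event
(ii) has probability at most $16\cdot40\delta$, by (\ref{frozen}). Event
(iii) has probability at most $64\cdot160\delta$, by (\ref{second}) and
(\ref{setA}). These bounds add up to $11040\delta<1$, so some outcome
avoids all three events. At that outcome, the triangle inequality yields
the deterministic statement
\[
\|G^{-1}(2mT_A+a)-I\|\le1/2 .
\]
For $t\ge0$ we have $2mt+a\le2(Nt+a)$. So the spectral theorem and
(\ref{pert}) give
\[
\|(NT_A+a)^{-1}K_x\|\le2\|(2mT_A+a)^{-1}K_x\|\le4\|G^{-1}K_x\| .
\]
Therefore $v^A\le16N\int_Au\,d\rho$. Since $N\le2m$, (\ref{setA}) gives
$\Psi\le N\rho(A^c)+v^A\le32\cdot160\delta\le12000\delta$. \qed
\end{proof}

We now average over the noise. Let $X=\|f_{N,\lambda}-f_\E\|$ and
$W=\|\beta\|^2+V$.

\medskip\noindent\textbf{Lemma 1.3.} \textit{Let
$c_1=\frac12\min\{1,s^2/12\}$ and $c_2=\max\{1,\sigma^2\}$. Then
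\[
\frac{c_1^2}{16c_2}\,\E\chi(W)\le\E\chi(X^2)\le c_2\,\E\chi(W),
\]
and the upper bound uses only (N1).}

\begin{proof}
We work conditionally on the positions. The $\eps_i$ are then
independent and centered, and $h_i=B^{-1}K_i$ and $\beta$ are fixed. By
(\ref{dec}), $\E X^2\le\|\beta\|^2+\sigma^2V\le c_2W$. The upper bound
follows by concavity.

Jensen's inequality gives $\E X\ge\|\beta\|$. Let $(\eps_i')$ be an
independent copy of $(\eps_i)$, and let
$s_i=\E|\eps_i-\eps_i'|\ge\E|\eps_i|\ge s$. The differences
$\eps_i-\eps_i'$ are symmetric. By Jensen's inequality again, and by
(\ref{fourth}),
\[
2\E X\ge\E\Big\|\sum_ir_i|\eps_i-\eps_i'|h_i\Big\|
\ge\E\Big\|\sum_ir_is_ih_i\Big\|\ge s\sqrt{V/3}.
\]
Thus $(\E X)^2\ge c_1W$. The Paley--Zygmund inequality shows that
$X^2\ge c_1W/4$ with probability at least $c_1/(4c_2)$. This gives the
lower bound. \qed
\end{proof}

\noindent\textbf{Bias Term.} Let $\lambda'=\max\{\lambda,1/N\}$ and
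$a'=N\lambda'$, and put
\[
\beta'=a'(S+a')^{-1}f_\E,\qquad\bar\beta=a'(NT+a')^{-1}f_\E .
\]
Then $\|\bar\beta\|=b(\lambda')$. If $a\ge1$, then $\beta=\beta'$. If
$a<1$, then for $t\ge0$,
\[
\Big(\frac1{t+1}-\frac a{t+a}\Big)^2
=\frac{(1-a)^2\,t}{(t+1)^2}\,g_a(t)\le\frac14g_a(t).
\]
In both cases $\|\beta-\beta'\|^2\le R^2V/4$. Next, the resolvent
identity gives
\[
\beta'-\bar\beta=-(NT+a')^{-1}(S-NT)\beta' .
\]
Since $\|\beta'\|\le R$, it follows from (\ref{second}) and Lemma~1.1
that
\[
\E\|\beta'-\bar\beta\|^2\le R^2v_N(\lambda')
=R^2\Psi_N(\lambda')\le R^2\Psi .
\]
Together with Lemma~1.2, these estimates show that
$\E\chi(\|\beta-\bar\beta\|^2)\le C_R\,\chi(\Psi)$, where $C_R$ depends
only on $R$. The triangle inequality now gives
\begin{align*}
\E\chi(\|\beta\|^2)&\le2\chi(b(\lambda')^2)+2C_R\,\chi(\Psi),\\
\chi(b(\lambda')^2)&\le2\E\chi(\|\beta\|^2)+2C_R\,\chi(\Psi).
\end{align*}

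By Lemma~1.2, $\chi(\Psi)$ and $\E\chi(V)$ agree up to absolute
constants. Hence $\E\chi(W)$ and
$\chi(b(\lambda')^2+\Psi)=\mathcal E_N(\lambda)$ agree up to constants
depending only on $R$. Lemma~1.3 then gives (\ref{main}).

Finally, $X\to0$ in probability if and only if $\E\chi(X^2)\to0$. If
$f_\E\ne0$, then $b(\max\{\lambda_N,1/N\})\to0$ if and only if
$\lambda_N\to0$. If $f_\E=0$, then $b=0$. The statement about $v_N$
follows from Lemma~1.1. This proves Theorem~1. \qed

\section{Proof of Theorem 2}

Here $a\ge1$, and (\ref{dec}) gives
$\E\|f_{N,\lambda}-f_\E\|^2=\E\|\beta\|^2+\sigma^2\E V$.

\medskip\noindent\underline{def}\quad
$P=aB^{-1}$, \ $Q=aM^{-1}$, \ $F=P-Q$, \ $D=M^{-1}(S-NT)$.

\medskip\noindent
The operators $P$ and $Q$ lie between $0$ and $I$. The operator $D$ is
trace class, $\E D=0$, and $\E\|D\|_\HS^2\le v$ by (\ref{second}). The
resolvent identity gives $F=-DP$, and taking adjoints gives $F=-PD^*$.
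Hence
\begin{equation}\label{expand}
F=-DQ-DF=-DQ+DPD^* .
\end{equation}

\noindent\textbf{Variance Term.} We have $aV=\tr(P-P^2)$ and
$av=\tr(Q-Q^2)$, so
\[
a(V-v)=\tr\big(F(I-2Q)\big)-\|F\|_\HS^2 .
\]
Insert (\ref{expand}) into the trace. The term $-DQ$ contributes zero in
expectation. The operator $DPD^*$ is positive with trace at most
$\|D\|_\HS^2$, and $\|I-2Q\|\le1$. Also $\|F\|_\HS\le\|D\|_\HS$.
Therefore
\begin{equation}\label{var2}
|\E V-v|\le2v/a .
\end{equation}

\noindent\textbf{Bias Term.} Write $b=b(\lambda)$, $\bar\beta=Qf_\E$ and
$w=DPD^*f_\E$. By (\ref{expand}), $\beta=\bar\beta-D\bar\beta+w$. Since
$\E D=0$ and $\|\bar\beta\|=b$,
\begin{equation}\label{bias2}
\big|\E\|\beta\|^2-b^2\big|
\le2b\,\E\|w\|+2\E\|w\|^2+2\E\|D\bar\beta\|^2 .
\end{equation}
For the last term,
$\E\|D\bar\beta\|^2\le N\int\|M^{-1}K_x\|^2\,\bar\beta(x)^2d\rho$. This
is at most $b^2v$, because $|\bar\beta(x)|\le b$. It is also at most
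\[
a^{-2}(NT\bar\beta,\bar\beta)=(g_a(NT)f_\E,f_\E)\le R^2/(4a),
\]
because $\|M^{-1}K_x\|\le1/a$. The geometric mean of the two bounds
gives $\E\|D\bar\beta\|^2\le\frac12bR\sqrt{v/a}$.

To bound $w$, write $D=\sum_iY_i$ and $D^*f_\E=\sum_ih_i$, where
\[
Y_i=M^{-1}(K_i\otimes K_i-T),\qquad h_i=(K_i\otimes K_i-T)M^{-1}f_\E .
\]
The pairs $(Y_i,h_i)$ are independent and centered. Since
$\|K_i\otimes K_i-T\|\le1$, we have $\|h_i\|\le R/a$. Moreover,
$\sum_i\E\|Y_i\|_\HS^2\le v$ and
$\sum_i\E\|h_i\|^2\le(g_a(NT)f_\E,f_\E)\le R^2/(4a)$. Now
\[
\E\|w\|^2\le\E\big(\|D\|_\HS^2\|D^*f_\E\|^2\big)
=\sum_{i,j,k,l}\E\big[(Y_i,Y_j)_\HS\,(h_k,h_l)\big].
\]
A term vanishes if some index occurs exactly once. The terms with four
equal indices add up to at most $vR^2/a^2$. By Cauchy--Schwarz, each of
the three ways of pairing the indices contributes at most $vR^2/(4a)$.
So $\E\|w\|^2\le2vR^2/a$, and (\ref{bias2}) becomes
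\[
\big|\E\|\beta\|^2-b^2\big|\le4bR\sqrt{v/a}+4vR^2/a .
\]
Add $\sigma^2$ times (\ref{var2}), and note that $2\sigma b\sqrt v$ and
$\sigma^2v$ are each at most $b^2+\sigma^2v$. This proves Theorem~2.
\qed

\section{Proof of Theorem 3}

We work with dyadic blocks, as in Prokhorov's criterion for the strong
law of large numbers (see \cite{LT}). We use three standard results.

\medskip\noindent\textbf{Talagrand's Inequality} (in the form of
\cite{Massart}). \textit{Let $Y_1,\dots,Y_n$ be independent centered
vectors in a separable Hilbert space. Suppose that $\|Y_i\|\le H$, and
that $\sum_i\E(Y_i,g)^2\le\omega$ for all unit vectors $g$. Let
$Z=\|\sum_iY_i\|$. There is an absolute constant $C$ such that
$\Prob\{Z>2\E Z+C\sqrt{\omega t}+CHt\}\le e^{-t}$ for all $t>0$.}

\medskip\noindent\textbf{Ottaviani's Inequality} (\cite{LT}, Chapter~6).
\textit{If $Y_1,\dots,Y_n$ are independent and identically distributed
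vectors, and $\Prob\{\|\sum_{i\le N}Y_i\|>\eta\}\le p<1$ for all
$N\le n$, then
$\Prob\{\max_{N\le n}\|\sum_{i\le N}Y_i\|>2\eta\}\le p/(1-p)$.}

\medskip\noindent\textbf{L\'evy's Borel--Cantelli Lemma.} \textit{Let
$(\mathcal F_k)$ be a filtration and $E_k\in\mathcal F_k$. Almost
surely, infinitely many $E_k$ occur if and only if
$\sum_k\Prob(E_k\mid\mathcal F_{k-1})=\infty$.}

\medskip
Choose $J$ so that $1+\eps^2\le J^2$ almost surely. Choose
$N_k\in(2^{k-1},2^k]$ with $N_k\lambda_{N_k}=a_k$. We write $S_N$ for
$S$ to show the sample size.

\medskip\noindent\textbf{Sufficiency.} Assume (\ref{as}). Let
$M_k=N_kT+a_k$ and $z_i=(K_i,\eps_i)\in\H\oplus\R$, so that
$\|z_i\|\le J$. For fixed $k$, let $Y_i$ be the Hilbert--Schmidt
operator $(M_k^{-1}K_i)\otimes z_i$ minus its mean. Then
\begin{equation}\label{joint}
\Big\|\sum_{i\le N}Y_i\Big\|_\HS^2
=\|M_k^{-1}(S_N-NT)\|_\HS^2
+\Big\|M_k^{-1}\sum_{i\le N}\eps_iK_i\Big\|^2 .
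\end{equation}
We have $\|Y_i\|_\HS\le2J/a_k$. Since $2^k<2N_k$, we also have
$\sum_{i\le2^k}\E\|Y_i\|_\HS^2\le2J^2v_{N_k}(\lambda_{N_k})$, which
tends to zero. If $\|G\|_\HS=1$, then
\[
\sum_{i\le2^k}\E(Y_i,G)_\HS^2
\le2N_kJ^2\,\E\|G^*M_k^{-1}K_1\|^2
\le2J^2\|g_{a_k}(N_kT)\|\le\frac{J^2}{2a_k}.
\]

Fix $\eta>0$, and apply Talagrand's inequality with $t=ca_k$, where
$c=c(\eta,J)>0$ is small. For all large $k$ and all $N\le2^k$, we get
$\Prob\{\|\sum_{i\le N}Y_i\|_\HS>\eta\}\le e^{-ca_k}$. These bounds are
summable in $k$. By Ottaviani's inequality and the Borel--Cantelli
lemma, the maximum of (\ref{joint}) over $N\le2^k$ tends to zero almost
surely.

For $2^{k-1}<N\le2^k$, the operator $M=NT+N\lambda_N$ commutes with
$M_k$ and is at least $M_k/2$. So $\|M^{-1}h\|\le2\|M_k^{-1}h\|$ for all
$h$. Consequently $\|M^{-1}B-I\|\to0$ and
$M^{-1}\sum_{i\le N}\eps_iK_i\to0$ almost surely. By (\ref{dec}) and
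(\ref{pert}), almost surely for all large $N$,
\[
\|f_{N,\lambda_N}-f_\E\|
\le2\Big\|M^{-1}\sum_{i\le N}\eps_iK_i\Big\|+2b(\lambda_N)
\longrightarrow0 .
\]

\noindent\textbf{Necessity.} We begin with a consequence of (\ref{gap}).

\medskip\noindent\textbf{Lemma 3.1.} \textit{Assume (\ref{gap}). If
$0<\lambda\le\tau_1$, then $T$ has an eigenvalue in
$[\lambda,\lambda/q]$. If $\lambda_N\to0$ and $\Psi_N(\lambda_N)\to0$,
then $N\lambda_N\to\infty$ and $v_N(\lambda_N)\to0$.}

\begin{proof}
The last eigenvalue that is at least $\lambda$ lies in
$[\lambda,\lambda/q]$. Its contribution alone gives
$v_N(\lambda)\ge q/(4N\lambda)$. By Lemma~1.1, for large $N$,
\[
\Psi_N(\lambda_N)\ge v_N(\max\{\lambda_N,1/N\})
\ge\frac q{4\max\{N\lambda_N,1\}} .
\]
So $N\lambda_N\to\infty$, and eventually
$v_N(\lambda_N)=\Psi_N(\lambda_N)$. \qed
\end{proof}

Assume almost sure convergence, together with (N2), $f_\E\ne0$ and
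(\ref{gap}). Theorem~1 and Lemma~3.1 give the first two conditions in
(\ref{as}), and also $a_k\to\infty$. It remains to show that the series
converges.

Draw a second noise sequence $(\eps_i')$ at the same positions,
conditionally independent of the first, and let
$\xi_i=|\eps_i-\eps_i'|$. The algorithm converges almost surely for both
sets of labels, so the difference of its two outputs tends to zero. Let
$B_k=S_{N_k}+a_k$, and let $r_i$ be uniform signs, independent of each
other and of everything else. The sequences $(x_i,\eps_i-\eps_i')_i$ and
$(x_i,r_i\xi_i)_i$ have the same law. Hence
$B_k^{-1}\sum_{i\le N_k}r_i\xi_iK_i\to0$ almost surely.

For large $k$, Lemma~3.1 provides a unit eigenvector $e_k$ of $T$ whose
eigenvalue $t_k$ satisfies $a_k\le N_kt_k\le a_k/q$. Taking the inner
product with the unit vector $B_ke_k/\|B_ke_k\|$, we find
\begin{equation}\label{scalar}
\sum_{i\le N_k}r_ic_{ki}\to0\ \text{ almost surely},\qquad
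\text{where }c_{ki}=\frac{\xi_i\,e_k(x_i)}{\|B_ke_k\|}.
\end{equation}
Note that $|c_{ki}|\le2J/a_k$.

Let $I_k=\{i:N_{k-2}<i\le N_k\}$, a set with at least $N_k/2$ elements.
We apply Chebyshev's inequality twice. First,
$\E\|(S_{N_k}-N_kT)e_k\|^2\le N_kt_k$. So, with probability at least
$1-1/a_k$, we have $\|B_ke_k\|\le2N_kt_k+a_k\le3a_k/q$. Second,
$\sum_{i\in I_k}\xi_i^2e_k(x_i)^2$ has mean at least $s^2a_k/2$, and its
variance is at most $4J^2$ times its mean. So it is at least $s^2a_k/4$
with probability tending to one. With $\gamma=s^2q^2/36$, it follows
that the events
\[
\Omega_k=\Big\{\sum_{i\in I_k}c_{ki}^2\ge\gamma/a_k\Big\}
\]
satisfy $\Prob(\Omega_k)\to1$.

Next we bound the tail of the sum over $I_k$ from below, using the
grouping argument of Montgomery-Smith \cite{MSmith}. Fix
$0<\theta<\gamma/(8J^2)$ and let $n=\lceil\theta a_k\rceil$. For large
$k$, every $c_{ki}^2$ is at most $\gamma/(2na_k)$. On $\Omega_k$ we can
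therefore split $I_k$ greedily into $n$ groups, each with
$\sum c_{ki}^2\ge\gamma/(2na_k)$. Condition on all the $x_i$ and
$\xi_i$. Apply the Paley--Zygmund inequality to the square of the sum of
$r_ic_{ki}$ over one group. By (\ref{fourth}) and symmetry, this sum is
at least $\frac12\sqrt{\gamma/(2na_k)}$ with probability at least
$3/32>e^{-3}$. The groups are independent, so on $\Omega_k$,
\[
\Prob_r\Big\{\sum_{i\in I_k}r_ic_{ki}\ge\sqrt{\theta\gamma/8}\Big\}
\ge e^{-3n}\ge e^{-3-3\theta a_k}.
\]
The same bound holds for the negative of the sum.

Let $\mathcal F_k$ be generated by all the $x_i$ and $\xi_i$, together
with $r_1,\dots,r_{N_k}$. Let $E_k\in\mathcal F_k$ be the event that the
sum in (\ref{scalar}) has absolute value at least
$\sqrt{\theta\gamma/8}$. The part of that sum with $i\le N_{k-2}$ is
$\mathcal F_{k-2}$-measurable. Using the tail that agrees with its sign,
we get
\[
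\Prob(E_k\mid\mathcal F_{k-2})\ge\one_{\Omega_k}\,e^{-3-3\theta a_k}.
\]
By (\ref{scalar}), almost surely only finitely many $E_k$ occur.
L\'evy's lemma, applied to even and odd $k$ separately, shows that
$\sum_k\one_{\Omega_k}e^{-3\theta a_k}<\infty$ almost surely.

Choose an event $\Omega$ of probability at least $1/2$ on which this sum
is bounded by a constant. Integrating over $\Omega$ gives
$\sum_k\Prob(\Omega\cap\Omega_k)e^{-3\theta a_k}<\infty$. Since
$\Prob(\Omega\cap\Omega_k)\ge1/4$ for large $k$, the series
$\sum_ke^{-3\theta a_k}$ converges. As $\theta$ can be arbitrarily
small, this proves Theorem~3. \qed

\section{Proof of the Corollary, and Examples}

Suppose that $\lambda_N\to0$ and $\liminf N\lambda_N^2>0$. Since
$\sum_j\tau_j\le1$, dominated convergence gives
\[
v_N(\lambda_N)=\frac1{N\lambda_N^2}\sum_j\tau_j
\Big(\frac{\lambda_N}{\tau_j+\lambda_N}\Big)^2\longrightarrow0 .
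\]
Also $a_k\ge c\,2^{k/2}$ for some $c>0$. Theorem~3 gives almost sure
convergence.

Conversely, $\lambda_N\to0$ is necessary by Theorem~1. Suppose that
$\liminf N\lambda_N^2=0$. Choose $n_1<n_2<\cdots$ such that
$\ell_i=\max\{\lambda_{n_i},1/n_i\}$ satisfies
$n_i\ell_i^2\le2^{-i-2}$. Form a sequence $(t_j)_{j\ge1}$ by listing
each $\ell_i$ exactly $d_i=\lceil n_i\ell_i\rceil\le2n_i\ell_i$ times.
Then $\sum_jt_j\le1/2$. Let $\rho$ be uniform on $[0,1]$, and let
\[
K(x,x')=2\sum_jt_j\cos(\pi jx)\cos(\pi jx').
\]
This kernel is continuous and bounded by~1, and the eigenvalues of $T$
are the $t_j$. Let each label be the value of a fixed function in $\H$
plus an independent uniform sign. By Lemma~1.1,
\[
\Psi_{n_i}(\lambda_{n_i})\ge v_{n_i}(\ell_i)
\ge\frac{d_i}{4n_i\ell_i}\ge\frac14 .
\]
By Theorem~1, convergence in probability fails. \qed

\medskip
In the following examples the labels are bounded, (N2) holds,
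$f_\E\ne0$ and $\lambda_N\to0$. The first two examples satisfy
(\ref{gap}), so Lemma~3.1 applies. We write $\asymp$ for equality up to
constant factors.

\medskip\noindent\textbf{Power-law eigenvalues.} If
$\tau_j\asymp j^{-p}$ with $p>1$, then
$v_N(\lambda)\asymp1/(N\lambda^{1+1/p})$ for $\lambda\le1$. The
sufficient condition $N\lambda_N^{1+1/p}\to\infty$, which comes from the
effective dimension, is therefore necessary, whatever the eigenfunctions
are. It is also equivalent to almost sure convergence.

\medskip\noindent\textbf{Geometric eigenvalues.} Let
$\tau_j\asymp e^{-cj}$, as for a Gaussian kernel with Gaussian positions
on $\R$. Then $v_N(\lambda)\asymp1/(N\lambda)$ for $\lambda\le1$. So
convergence in probability holds exactly when $N\lambda_N\to\infty$,
whereas the effective dimension bound requires
$N\lambda_N/\log N\to\infty$. The two modes of convergence differ here.
If $\lambda_N=C(\log\log N)/N$ for large $N$, with any $C>0$, the
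algorithm converges in probability but not almost surely. If
$N\lambda_N/\log\log N\to\infty$, it converges almost surely.

\medskip\noindent\textbf{The need for trimming.} Let
$\X=\{1,2,\dots\}$, $K(x,x')=\one\{x=x'\}$, and
$\rho(\{j\})=\tau_j\propto2^{-j^2}$. Let
$n_j=\lceil(\tau_j\tau_{j+1})^{-1/2}\rceil$, so that
$n_j\tau_j\to\infty$ and $n_j\tau_{j+1}\to0$. Set
$\lambda_{n_j}=\tau_{j+1}$, and $\lambda_N=N^{-1/2}$ for all other $N$.
Then $v_{n_j}(\lambda_{n_j})\ge1/(4n_j\tau_{j+1})\to\infty$. However,
the set $A=\{1,\dots,j\}$ gives
\[
\Psi_{n_j}(\lambda_{n_j})\le n_j\sum_{i>j}\tau_i
+\sum_{i\le j}\frac1{n_j\tau_i}\longrightarrow0 .
\]
Along the other $N$, we have $\Psi_N(\lambda_N)\le v_N(N^{-1/2})\to0$.
So the algorithm converges in probability, and $\Psi_N$ cannot be
replaced by $v_N$ in general.

\section{Conclusion}

For noise satisfying (N1) and (N2), the bias and the trimmed variance
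determine the truncated RKHS error of regularized least squares up to
constants, at every sample size and every level of regularization. This
identifies all the sequences $\lambda_N$ for which the conclusion of the
main theorem of \cite{Rudin} holds. When the noise has constant variance
and $N\lambda\to\infty$, the leading constant of the mean squared error
is determined as well.

Two cases remain open. Our almost sure criterion is proved necessary
only under (\ref{gap}). Also, if the noise level is not bounded below,
our conditions are still sufficient, but we do not know the exact
criterion.

\end{document}
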